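# Restricted Bayes Optimal Polynomials and the Maximal Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the convergence theorem of Tong and Koller for Parzen Windows extends from hyperplanes to polynomial decision boundaries. Consider the polynomial of degree at most $p$ on $\mathbb R^d$ that minimizes the estimated Bayes error for Gaussian kernels of width $\sigma$. Its input space margin tends to the maximal margin on every separable data set if and only if $\min(d,p)\le2$. The worst case loss of margin has order $\sigma^2$ when $\min(d,p)=1$ and order $\sigma^2\ln(1/\sigma)$ when $\min(d,p)=2$. In every other case the margin can tend to zero. Nevertheless, for all $d$ and $p$, the minimizers approach the set of maximal margin polynomials, and a local average of the minimizer, which has the same degree, recovers the margin.

## Introduction

We determine when minimizing the error under a Parzen Windows density produces a maximal margin polynomial classifier.

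A restricted Bayes optimal classifier minimizes, within a given class, the error under an estimated density (Tong & Koller 2000). Tong and Koller showed that as Gaussian kernels shrink, the margin of the optimal hyperplane tends to the maximal margin (their Theorem 5 and Corollary 6). For curved boundaries they stated only a pairwise comparison: a maximal margin classifier eventually beats any fixed classifier of smaller margin (their Theorem 9). This does not control the minimizer, which changes with $\sigma$.

Later convergence theorems cover minimum density hyperplanes (Pavlidis, Hofmeyr, & Tasoulis 2016) and linear models with general losses (Rosset, Zhu, & Hastie 2003; Ji *et al.* 2020). Applied to polynomials, the latter concern the margin in a feature space, which differs from the distance between the data and the boundary. Maximizing that distance is a separate problem (Akaho 2004). Vicinal risk minimization (Chapelle *et al.* 2000) includes the Parzen objective, and Rajput *et al.* (2019) study how much data augmentation forces a positive margin. For a related objective over all Borel classifiers, Bungert *et al.* (2023) exhibit minimizers with spikes and prove convergence to adversarial training. To our knowledge, the margin of the Bayes optimal polynomial has not been determined before.

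The first part of this paper settles the question for every degree and dimension, with sharp rates. Only the hyperplane case, which we include for completeness, is routine. The second part proves the geometric lemma needed in the plane.

## General Framework

The data are $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i=1,\dots,n$. Both labels occur, and repeated instances are allowed. Let $\mathcal P_p$, $p\ge1$, be the real polynomials of degree at most $p$, with a fixed norm. A nonzero $f\in\mathcal P_p$ classifies by its sign. We write $B(\mathbf x,r)$ for an open ball and $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$.

**Definition 1** *The* estimated Bayes error *of $f$ is*
$$\mathit{error}_\sigma(f)=\frac1n\sum_i\int_{\{y_if<0\}}\varphi_\sigma(\mathbf x-\mathbf x_i)\,d\mathbf x .$$
*A* Bayes optimal polynomial *$f_\sigma$ is any minimizer of unit norm.*

**Definition 2** *The* margin *of $f$ is the largest $r\ge0$ such that $y_if\ge0$ on $B(\mathbf x_i,r)$ for all $i$. The maximal margin over $\mathcal P_p\setminus\{0\}$ is denoted by $\gamma$.*

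These agree with the definitions of Tong and Koller. On the unit sphere of $\mathcal P_p$ the error is continuous and the margin is upper semicontinuous, so both optima are attained. We assume that the data are *separable*, meaning $\gamma>0$.

Throughout, $\sigma$ is sufficiently small, and $c,C>0$ are constants that depend only on $d$, $p$ and the data. Let $\nu$ be the finite measure with density $\varpi(\mathbf x)=\sum_ie^{-\|\mathbf x-\mathbf x_i\|^2/2}\le n$.

We use three standard facts. For the first two see (Bochnak, Coste, & Roy 1998).

- **(F1)** The sets in a semialgebraic family have a bounded number of connected components.
- **(F2)** In a semialgebraic family of functions of one variable, each domain splits into boundedly many intervals and points. On each interval the function is continuous and satisfies a nonzero polynomial equation of bounded degree.
- **(F3)** For nonzero $f\in\mathcal P_p$ and $w\le\gamma$, the $w$-neighborhood of $\{f=0\}$ has volume at most $Cw$ in each unit ball (Wongkew 1993). Its $\nu$-measure is therefore at most $Cw$.

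## Parzen Windows and Maximal Margin Polynomials

Our main result is a complete classification. Each assertion holds for every choice of the minimizers $f_\sigma$.

**Theorem 3**

1. *If $\min(d,p)=1$, then $\gamma-\mathit{margin}(f_\sigma)=O(\sigma^2)$ on every separable data set.*
2. *If $\min(d,p)=2$, then $\gamma-\mathit{margin}(f_\sigma)=O(\sigma^2\ln(1/\sigma))$ on every separable data set.*
3. *If $\min(d,p)\ge3$, then $\mathit{margin}(f_\sigma)\to0$ on some separable data set. Moreover, for every $\epsilon>0$ there is a nonempty open set of separable data sets on which $\limsup_{\sigma\to0}\mathit{margin}(f_\sigma)\le\epsilon\gamma$.*

*For each pair $(d,p)$ in parts 1 and 2, some data set attains the stated order.*

Let $A_wf(\mathbf x)$ be the average of $f$ over $B(\mathbf x,w)$. This is a polynomial with the same leading form as $f$. The next theorem needs no restriction on $d$ or $p$.

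**Theorem 4** *On every separable data set,*
$$\mathit{margin}(A_{\sigma^2}f_\sigma)\ge\gamma-C\sigma^2\ln(1/\sigma),$$
*and every limit point of $f_\sigma$ as $\sigma\to0$ has maximal margin.*

To see how both theorems can hold, suppose that a maximal margin polynomial touches zero at a nondegenerate local minimum near a positive instance. Lowering that minimum by $t$ creates a misclassified island of volume about $t^{d/2}$. It may also improve the rest of the boundary by an amount proportional to $t$. For $d\ge3$ and tiny $t$ the trade is profitable. Separating quadrics have no such minima, and in the plane we will show that no island, however degenerate, pays for itself.

### Convergence of the classifiers

We measure misclassified volume by
$$\alpha_f(r)=\sum_i\operatorname{vol}\{\mathbf x\in B(\mathbf x_i,r):y_if(\mathbf x)<0\}.$$
Clearly $\mathit{error}_\sigma(f)\ge c\sigma^{-d}e^{-r^2/2\sigma^2}\alpha_f(r)$. By the chi tail bound, a maximal margin polynomial has error at most $C\sigma^{2-d}e^{-\gamma^2/2\sigma^2}$. Hence
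$$\alpha_{f_\sigma}(r)\le C\sigma^2e^{-(\gamma^2-r^2)/2\sigma^2}.\tag{1}$$

The next lemma is an elementary estimate of Remez type.

**Lemma 5** *There is $c_0=c_0(d,p)>0$ with the following property. If $f\in\mathcal P_p$ is nonzero and $\operatorname{vol}(\{f<0\}\cap B(\mathbf z,w))\le c_0w^d$, then $A_wf(\mathbf z)>0$, and $A_wf$ has no complex zero at distance at most $c_0w$ from $\mathbf z$.*

*Proof.* Rescale so that $\mathbf z=0$, $w=1$ and $\|f\|=1$. Counterexamples with $c_0\to0$ would have a nonzero limit point $f$, nonnegative on $B(0,1)$, with $A_1f(0)\le0$. This is impossible. ∎

*Proof of Theorem 4.* Put $r=\gamma-L\sigma^2\ln(1/\sigma)$. For a large constant $L$, (1) gives $\alpha_{f_\sigma}(r)\le c_0\sigma^{2d}$. By Lemma 5, $y_iA_{\sigma^2}f_\sigma>0$ on $B(\mathbf x_i,r-\sigma^2)$. The second claim follows from $\|A_{\sigma^2}f_\sigma-f_\sigma\|\to0$ and upper semicontinuity of the margin. ∎

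### Hyperplanes and quadrics

We prove the upper bounds in Theorem 3 for $p\le2$. Write $m=\mathit{margin}(f_\sigma)$.

For $p=1$ we have $\Phi(-m/\sigma)/n\le\mathit{error}_\sigma(f_\sigma)\le\Phi(-\gamma/\sigma)$, where $\Phi$ is the normal distribution function. Since $e^{t^2/2}\Phi(-t)$ decreases, $\gamma^2-m^2\le2\sigma^2\ln n$.

For $p=2$, choose $i$ and $\mathbf z$ with $\|\mathbf z-\mathbf x_i\|=m$ and $q(\mathbf z)\le0$, where $q=y_if_\sigma$. Theorem 4 gives $q(\mathbf z)=o(1)$. It also gives $q\le o(1)$ on the ball of radius $\gamma$ about an instance of the other class. As $\|q\|=1$, that ball contains a point $\mathbf z'$ with $q(\mathbf z')\le-c$.

Write $q(\mathbf z+s(\mathbf z'-\mathbf z))=q(\mathbf z)+as+bs^2$. The coefficients are bounded and $a+b\le-c/2$, so $|a|\ge c/4$ or $b\le-c/4$. In either case the value at one of $s=\pm\sigma^2$ is at most $-c'\sigma^4$. Thus $q<0$ on a ball of radius $c''\sigma^4$ about that point, and $\alpha_{f_\sigma}(m+C\sigma^2)\ge c\sigma^{4d}$. Now (1) yields $\gamma-m\le C\sigma^2\ln(1/\sigma)$.

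### Data on a line or in the plane

Let $d\le2$ and let $p$ be arbitrary. We first find a range of radii over which the misclassified volume grows by only a constant factor.

**Lemma 6** *Let $P(u,t)=\sum_ka_k(u)t^k$ be a nonzero polynomial of degree at most $N$. Let $\Delta\subset\mathbb C$ be a disc such that no nonzero $a_k$ vanishes in the concentric disc of twice the radius. If $\ell$ is continuous on a connected subset of $\Delta$ and $P(u,\ell(u))=0$ there, then $\sup|\ell|\le C_N\inf|\ell|$.*

*Proof.* Factoring $a_k$ shows that $|a_k|$ varies by at most a factor $3^N$ on $\Delta$. When $\ell(u)\ne0$, the two largest terms of $P(u,\ell(u))$ agree in modulus within a factor $N$. Hence $|\ell(u)|$ is within a bounded factor of one of at most $(N+1)^2$ positive constants. The range of $|\ell|$ is connected, so it is either $\{0\}$ or an interval whose endpoints have bounded ratio. ∎

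**Lemma 7** *Let $d\le2$, $f\ne0$ and $\gamma/2\le a<\gamma$. There are $r$ and $\kappa\ge c(\gamma-a)$ such that $[r-2\kappa,r+2\kappa]\subset[a,\gamma]$ and $\alpha_f(r+2\kappa)\le C\alpha_f(r-\kappa)$.*

*Proof.* For $d=1$, let $\ell(s)$ count the pairs $(i,\pm)$ with $y_if(\mathbf x_i\pm s)<0$. For $d=2$, put $\mathbf e(t)=(1-t^2,2t)/(1+t^2)$ and
$$\ell(s)=\sum_{i,\pm}\operatorname{length}\{t\in[-1,1]:y_if(\mathbf x_i\pm s\,\mathbf e(t))<0\}.$$
In both cases $c\ell\le\alpha_f'\le C\ell$ almost everywhere on $[\gamma/2,\gamma]$, and $\ell$ is semialgebraic jointly in $s$ and $f$. By (F2) and Lemma 6, $\sup\ell\le C\inf\ell$ on an interval $[r-2\kappa,r+2\kappa]$ of the required size. The increase of $\alpha_f$ over the last three quarters of this interval is then at most $C$ times its increase over the first quarter. ∎

The main tool says that the misclassified set can be removed at a cost *linear* in its area, without raising the degree. We prove it in the next section.

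**Lemma 8** *Let $d=2$, $r\ge\gamma/2$, $\kappa>0$ and $r+2\kappa\le\gamma$. For every nonzero $f\in\mathcal P_p$ there is a nonzero $G\in\mathcal P_p$ with*
$$\mathit{margin}(G)\ge r,\qquad \nu\{fG<0\}\le C\kappa^{-3}\alpha_f(r+2\kappa).$$

*Proof of the upper bounds in Theorem 3 for $d\le2$.* Let $f=f_\sigma$ and $a=\max(\mathit{margin}(f),\gamma/2)$. Assume $a<\gamma$, and take $r,\kappa$ from Lemma 7. Since $r-\kappa>a$, we have $\alpha_f(r-\kappa)>0$.

Let $G$ have margin at least $r$. In the inequality $\mathit{error}_\sigma(f)\le\mathit{error}_\sigma(G)$, split the $i$th integrals at the boundary of $B(\mathbf x_i,r)$. Inside the ball $G$ makes no error. Outside it, $\varphi_\sigma(\mathbf x-\mathbf x_i)\le C\sigma^{-d}e^{-r^2/2\sigma^2}\varpi(\mathbf x)$. Therefore
$$e^{-(r-\kappa)^2/2\sigma^2}\alpha_f(r-\kappa)\le Ce^{-r^2/2\sigma^2}\,\nu\{fG<0\}.\tag{2}$$

For $d=2$, Lemmas 7 and 8 turn (2) into $e^{c\kappa/\sigma^2}\le C\kappa^{-3}$. Hence $\kappa\le C\sigma^2\ln(1/\sigma)$.

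For $d=1$, put $w=\alpha_f(r+2\kappa)/c_0$, which is at most $C\sigma^2$ by (1). If $w>\kappa$, then $\kappa\le C\sigma^2$. Otherwise $G=A_wf$ has margin at least $r$ by Lemma 5, and $\nu\{fG<0\}\le Cw$ by (F3). Then (2) and Lemma 7 give $e^{c\kappa/\sigma^2}\le C$, so again $\kappa\le C\sigma^2$.

Finally, $\gamma-a\le C\kappa\to0$, so $a=\mathit{margin}(f_\sigma)$ for small $\sigma$. ∎

### The rates are sharp

For part 1, take two positive instances at the unit vector $\mathbf e_1$ and one negative instance at $-\mathbf e_1$, so that $\gamma=1$. The unrestricted Bayes classifier is unique up to a null set, and it is a hyperplane with margin $1-\frac12\sigma^2\ln2$. This is therefore the margin of $f_\sigma$.

For part 2, let $d,p\ge2$ and let $\Pi$ be the first coordinate plane. Put a positive instance at $0$ and $k$ equally spaced negative instances on the circle of radius 2 in $\Pi$. Then $\gamma=1$, attained by the cylinder over the unit circle. The cylinder of radius $1+s$, with $s=\frac12\sigma^2\ln(1/\sigma)$, has error at most
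$$e^{-(1+s)^2/2\sigma^2}+\Phi(-(1-s)/\sigma)\le C\sigma^{1/2}e^{-1/2\sigma^2}.$$

Let $\delta=1-\mathit{margin}(f_\sigma)$. We may assume $\delta\le1/4$. Consider the unit vectors $\mathbf e\in\Pi$ such that
$$f_\sigma(t\mathbf e+\mathbf z)\le0\quad\text{whenever }1+\delta+\sigma^2\le t\le2,\ \ \mathbf z\perp\Pi,\ \ \|\mathbf z\|\le\sigma .$$
They include the directions of all $k$ negative instances, because $(1-\delta-\sigma^2)^2+\sigma^2<(1-\delta)^2$. By (F1) they form at most $N(d,p)$ arcs. If we choose $k>N(d,p)$, one of these arcs has length at least $2\pi/k$. The kernel at the origin then contributes error at least $ce^{-(1+\delta)^2/2\sigma^2}$. Comparison with the cylinder gives $\delta\ge c\sigma^2\ln(1/\sigma)$.

### Higher degree and higher dimension

We now prove part 3 of Theorem 3. Let $d,p\ge3$, write $\mathbf x=(\xi_1,\dots,\xi_d)$, and set
$$f_*(\mathbf x)=\sum_l\xi_l^2-\sum_l\xi_l^p .$$
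Scale the norm so that $\|f_*\|=1$. The origin is an isolated zero and a nondegenerate local minimum. On the zero set, $\mathbf x\cdot\nabla f_*=(2-p)\|\mathbf x\|^2$. So $\Sigma=\{f_*=0\}\setminus\{0\}$ is a smooth closed hypersurface, and it contains $\mathbf e_1$.

The complex projective hypersurface $f_*=0$ has finitely many singular points. A factorization would produce a singular set of dimension at least $d-2\ge1$, so $f_*$ is irreducible. Consequently, a member of $\mathcal P_p$ that vanishes on an open piece of $\Sigma$ is a multiple of $f_*$.

*The data.* Let $k=\dim\mathcal P_p-1$ and fix a connected open piece of $\Sigma$. Evaluations at its points span the $k$-dimensional space of functionals that annihilate $f_*$. Choose $\mathbf a_1,\dots,\mathbf a_k$ in this piece so that any $k$ of the evaluations at $0,\mathbf a_1,\dots,\mathbf a_k$ are independent. This is possible because each of the relevant determinants is a nonzero analytic function of the points. We obtain $\lambda_j\ne0$ with
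$$f(0)+\sum_{j=1}^k\lambda_jf(\mathbf a_j)=0\qquad\text{for all }f\in\mathcal P_p.\tag{3}$$
Set $\mathbf x_0=0$, $y_0=1$, and
$$y_j=\operatorname{sign}\lambda_j,\qquad \mathbf x_j=\mathbf a_j+\gamma y_j\frac{\nabla f_*(\mathbf a_j)}{\|\nabla f_*(\mathbf a_j)\|}.$$
Here $\gamma>0$ is so small that $\bar B(\mathbf x_j,\gamma)$ meets $\{f_*=0\}$ only at $\mathbf a_j$, and $\bar B(0,\gamma)$ meets it only at $0$. Taking $f=1$ in (3) shows that both labels occur.

The margin of $f_*$ is $\gamma$. If $f$ has margin at least $\gamma$, every term of (3) is nonnegative and hence zero. So $f_*$ is the unique maximal margin polynomial of unit norm.

*The minimizers.* Fix $g\in\mathcal P_p$ with $g(\mathbf a_j)=y_j$ for $j\ge1$. Choose $\beta>0$ so that $y_jg>1/2$ on $\Sigma\cap\bar B(\mathbf x_j,\gamma+3\beta)$ for all $j$, this set being empty for $j=0$. Let $\eta<\gamma/2$ be any positive number small enough that $\nabla^2f_*\succ I$ on $\bar B(0,\eta)$.

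Move each instance to a point $\mathbf x_j'$ within distance $\delta<\beta/2$. A maximal margin polynomial for the new data has margin at least $\gamma-2\delta$ on the old data. By uniqueness and Theorem 4, the minimizer $f=f_\sigma$ for the new data lies in any prescribed neighborhood of $f_*$ once $\delta$, and then $\sigma$, are small.

Put $\Sigma_f=\{f=0\}\setminus B(0,\eta)$. The following hold uniformly over a small enough neighborhood of $f_*$.

- $\nabla^2f\succeq I$ on $B(0,\eta)$, and $f>0$ on its boundary.
- $\|\nabla f\|\ge c$ on $\Sigma_f$. Near infinity this holds because $\sum\xi_l^p$ has no nonzero critical point.
- $y_jg>1/2$ on $\Sigma_f\cap B(\mathbf x_j',\gamma+2\beta)$ for all $j$.
- $\Sigma_f$ has area at least $c$ in $B(\mathbf x_1',\gamma+\beta)$. By Crofton's formula it has area at most $C$ in each unit ball.

Suppose that $f\ge0$ on $B(0,\eta)$, and replace $f$ by $f+tg$ with $t\downarrow0$. By strong convexity, the sign changes inside $B(0,\eta)$ on a set of volume $O(t^{d/2})=o(t)$. The right derivative of the error is therefore
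$$-\frac1n\sum_j\int_{\Sigma_f}\frac{y_jg(\mathbf x)\,\varphi_\sigma(\mathbf x-\mathbf x_j')}{\|\nabla f(\mathbf x)\|}\,dS\;\le\;-\sigma^{-d}\Big(ce^{-(\gamma+\beta)^2/2\sigma^2}-Ce^{-(\gamma+2\beta)^2/2\sigma^2}\Big).$$
This is negative for small $\sigma$, contradicting optimality. So $f_\sigma$ is negative somewhere in $B(0,\eta)$, and $\mathit{margin}(f_\sigma)\le\eta+\delta$. The new maximal margin is at least $\gamma-\delta$, which proves the claim about open sets. Taking $\delta=0$ and letting $\eta\to0$ proves the other claim. ∎

### General classifiers

The statement about limit points in Theorem 4 extends to any class $\mathcal H$ of measurable classifiers with finite VC dimension. Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in $L^1(\nu)$, and define the margin there by ignoring null sets.

**Proposition 9** *If $h_\sigma\in\mathcal H$ has at most twice the infimal error, then $h_\sigma$ approaches, in $L^1(\nu)$, the set of maximal margin classifiers in $\bar{\mathcal H}$.*

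*Proof.* The set $\bar{\mathcal H}$ is compact (Dudley 1978), and $\mathit{error}_\sigma$ is continuous on it. So $\mathit{error}_\sigma(h_\sigma)\le2\,\mathit{error}_\sigma(h)$ for every $h\in\bar{\mathcal H}$. The derivation of (1) gives $\alpha_{h_\sigma}(r)\to0$ for all $r<\mathit{margin}(h)$. Every limit point therefore has margin at least that of $h$. ∎

## Removing Islands from Plane Curves

It remains to prove Lemma 8. Averaging removes long thin misclassified regions cheaply. It is too expensive for a round island of radius $s$, since the bound (F3) is of order $s$ while the area is of order $s^2$. We shrink such islands along a differential on the complex curve.

Deforming real ovals through holomorphic differentials is an established idea, used for Harnack curves in (Kenyon & Okounkov 2006; Itenberg & Mikhalkin 2020). We need estimates that are uniform over all reduced curves of a given degree. We pass from infinitesimal to finite deformations by a penalized minimization in the manner of (Ekeland 1974).

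### Differentials and ovals

Write points as $(u,v)$. Call $G\in\mathcal P_p$ *admissible* if its degree $p$ part is squarefree and contains both $u^p$ and $v^p$. The complex projective curve $\Gamma=\{G=0\}$ is then reduced, though it may be singular or reducible. Let $\pi:X\to\Gamma$ be its normalization, and let $L$ be the divisor at infinity on $X$. A polynomial $g$ defines the differential
$$\omega_g=g\,du/G_v=-g\,dv/G_u .$$
We need two classical facts.

- **(A1)** Every differential on $X$ with poles bounded by $L$ equals $\omega_g$ for a unique $g$ of degree at most $p-2$.
- **(A2)** For each finite real singular point $\mathbf z$ there is a real $g$ of degree at most $p-2$ such that $g(\mathbf z)=1$ and $\omega_g$ has no finite poles except over $\mathbf z$.

Both follow by taking global sections in the adjunction sequence
$$0\to\pi_*K_X(L)\to\mathcal O_\Gamma(p-2)\to\bigoplus_{\mathbf z\text{ singular}}\mathcal O_{\Gamma,\mathbf z}/\mathfrak c_{\mathbf z}\to0,$$
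where $\mathfrak c_{\mathbf z}$ is the conductor ideal (see Barth *et al.* 2004, Chapter II). The last map is onto on global sections, because $L$ has positive degree on each component of $X$ and so $H^1(X,K_X(L))=0$. Taking a real part makes $g$ real in (A2).

Let $E$ be the set of at most $p^2$ zeros of the discriminant of $G$ in $v$. For complex $u\notin E$, let $v_1(u),\dots,v_p(u)$ be the roots of $G(u,\cdot)$. If $\deg g<p$, then
$$\frac gG(u,v)=\sum_j\frac{(g/G_v)(u,v_j(u))}{v-v_j(u)}.\tag{4}$$
Let $K_g(u)$ be the largest modulus of the numerators in (4). For real $u\notin E$ it follows that
$$\operatorname{length}\{v\in\mathbb R:|G|\le t|g|\}\le2p^2tK_g(u).\tag{5}$$
By Puiseux expansion, $K_g$ is integrable near every real $u$ over which $\omega_g$ has no pole. It grows at most polynomially at infinity.

Let $\mu$ be the measure $ds/\|\nabla G\|=|du/G_v|$ on the nonsingular real points of the curve. Suppose that $g$ is real and $\omega_g$ has no finite poles. Under $G\mapsto G+tg$, each simple real root moves by $-tg/G_v+o(t)$. Dominated convergence, using (5), gives for continuous $\chi$ with $|\chi|\le C\varpi$
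$$\frac d{dt}\Big|_{0+}\int_{\{G+tg>0\}}\chi=\int\chi g\,d\mu,\qquad \nu\{G(G+tg)<0\}=t\int\varpi|g|\,d\mu+o(t).\tag{6}$$

An *oval* is a compact component of the real affine curve that contains no singular point. The next lemma moves chosen ovals in prescribed directions while the rest of the curve sweeps no more area than they do.

**Lemma 10** *Let $G$ be admissible, and let $Z_0$ be a nonempty union of ovals, each carrying a sign $y$. There is a real $g$ of degree at most $p-2$ such that $\omega_g$ has no finite poles, $yg\ge0$ on $Z_0$, and*
$$\int_{Z_0}|g|\,d\mu=1,\qquad\int_{\mathbb R^2\setminus Z_0}|g|\,d\mu\le1,\qquad K_g(u)\le\frac{36}{\operatorname{dist}(u,E)}.$$
*The last bound also holds with the coordinates exchanged.*

*Proof.* Take a connected component $X_1$ of $X$ that meets $Z_0$, and let $Z=Z_0\cap X_1$. Complex conjugation preserves $X_1$ and exchanges the two banks of $Z$. Orient $Z$ so that $y\,du/G_v>0$. Let $H$ be harmonic on $X_1\setminus Z$, with boundary values $1$ on the left bank and $-1$ on the right bank. By uniqueness, $H$ is odd under conjugation.

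If $H$ is locally constant, we change its definition. In that case $X_1\setminus Z$ consists of two conjugate halves and has no real points. Each half is connected, being the interior of the connected quotient of $X_1$ by conjugation. Each half also contains a point at infinity. On the left half let $H$ be minus the Green function with its pole at such a point, and extend $H$ oddly.

In both cases, Schwarz reflection extends $dH$ across $Z$. There is thus a nonzero meromorphic differential $\omega$ on $X_1$ with $\operatorname{Im}\omega=-dH$, whose only possible poles are simple and at infinity. Since $H$ decreases away from the left bank, $\omega\ge0$ along $Z$. Rescale $H$ and $\omega$ so that $\int_Z\omega=1$.

Apply Green's formula between a regular nonzero level of $H$ and the corresponding bank. This gives
$$\int_{\{H=t\}}|\omega|=1\tag{7}$$
for every regular value $t\ne0$ taken on $X_1\setminus Z$. Any real points of $X_1\setminus Z$ lie in $\{H=0\}$. Away from the zeros of $\omega$, compact arcs of this level are limits of arcs of nearby levels. So these real points have total $|\omega|$-length at most 1.

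Extend $\omega$ by zero to the other components of $X$. By (A1), $\omega=\omega_g$, and $g$ is real by the conjugation symmetry. Everything except the bound on $K_g$ now follows.

Fix $u_0\notin E$ and put $\rho=\operatorname{dist}(u_0,E)$. Each root $v_j$ embeds the disc $|u-u_0|<\rho$ in $X$. Suppose that $\omega$ does not vanish at its center. By Bloch's theorem (Conway 1978), a primitive of $\omega$ maps some subdomain bijectively onto a disc of radius at least $\rho\,|g/G_v|(u_0,v_j(u_0))/72$. All but countably many horizontal chords of that disc lift to arcs in regular nonzero levels of $H$. By (7) these chords have length at most 1, so the radius is at most $1/2$. The argument is symmetric in $u$ and $v$. ∎

### Proof of Lemma 8

Write $\alpha=\alpha_f(r+2\kappa)$. If $\alpha=0$, take $G=f$. Otherwise put
$$w=\Lambda\kappa^{-2}\alpha ,$$
where $\Lambda$ is a large constant chosen last. If $w>\kappa$, then $\alpha>\kappa^3/\Lambda$, and any maximal margin polynomial serves as $G$ because $\nu$ is finite. So assume $w\le\kappa$.

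Let $U_s=\bigcup_iB(\mathbf x_i,s)$. Balls of radius $\gamma$ with opposite labels are disjoint, so the label $y$ is a well-defined function on $U_\gamma$. By (F1) there is a constant $N\ge1$ such that every curve of degree at most $p$ meets $\bar U_{r+\kappa}$ in at most $N$ components. Put
$$\lambda=\frac1{4N},\qquad\tau=\frac1{4N+4}.$$
We also use a small constant $\varepsilon$, fixed in Step 5 independently of $\Lambda$, with $2n\varepsilon<\tau$. In this proof $c$ and $C$ do not depend on $\varepsilon$ or $\Lambda$.

**Step 1: averaging.** Let $T$ be the set of $\mathbf z\in\bar U_{r+\kappa}$ for which $\{yf<0\}\cap B(\mathbf z,w)$ has area greater than $c_0w^2$. A maximal $2w$-separated subset of $T$ has at most $\alpha/(c_0w^2)$ points. So $T$ has area at most $C\alpha$, and its projection on either axis has length at most $C\alpha/w=C\kappa^2/\Lambda$.

The set $S=\bar U_{r+\kappa}\setminus T$ is compact. By Lemma 5 and (F3), the polynomial $F=A_wf$ has three properties:

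- $yF>0$ on $S$;
- $F$ has no complex zero within distance $c_0w$ of $S$;
- $\nu\{fF<0\}\le Cw$.

These survive a small perturbation, so we may assume that $F$ is admissible. Then every member of $F+\mathcal P_{p-1}$ is admissible.

**Step 2: a penalized problem.** For $q\in\mathcal P_p$ and complex $u,v$, define
$$|q|_{u,v}=\max_{|v'-v|\le w}|q(u,v')|,\qquad M_u(q)=\sup_{v\in\mathbb C}\frac{|q|_{u,v}}{|F|_{u,v}}.$$
Let $D\subset\mathbb C$ be the disc about $0$ of radius $\gamma+\max_i\|\mathbf x_i\|$. Since $F$ contains $v^p$, the seminorms $M_u$ are uniformly bounded for $u\in D$, by a bound that may depend on $F$ and $w$. Let $Q(G)$ be the sum of the area integral
$$w\int_D\ln\big(1+M_u(G-F)\big)\,dA(u)$$
and its counterpart with the coordinates exchanged. Then $Q$ is Lipschitz, and by Fatou's lemma $Q(G)\to\infty$ as $\|G\|\to\infty$.

Let $\psi$ take values in $[0,1]$, be $1/\kappa$-Lipschitz, equal 1 on $U_r$ and vanish outside $U_{r+\kappa}$. Choose $G\in F+\mathcal P_{p-1}$ to minimize the continuous function
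$$J(G)=\int_{\{yG<0\}}\psi\;+\;\varepsilon\,\nu\{FG<0\}\;+\;\varepsilon\,Q(G).$$
By Step 1,
$$J(G)\le J(F)\le C\alpha.\tag{8}$$

**Step 3: no long arcs.** We claim that for large $\Lambda$, each component of $\{G=0\}\cap\bar U_{r+\kappa}$ has both projections shorter than $\lambda\kappa$.

Suppose that the $u$-projection of a component contains an interval $I$ of length $\lambda\kappa$. The roots in $t$ of
$$P(u,t)=\operatorname{Res}_v\big(F(u,v),G(u,v+t)\big)$$
are the differences between roots of $G(u,\cdot)$ and roots of $F(u,\cdot)$. The nonzero coefficients of $P$ and the discriminants of $F$ and $G$ have boundedly many zeros in total. Hence some subinterval of $I$ of length $c\lambda\kappa$ is a diameter of a disc $\Delta\subset D$ whose double avoids all these zeros. Over $\Delta$ the roots of $F$ and of $G$ are holomorphic functions of $u$.

For large $\Lambda$, the projection of $T$ does not cover this subinterval. So some root $v(u)$ of $G$ passes through a point of $S$. There it is at distance at least $c_0w$ from every root of $F$. By Lemma 6, it stays at distance at least $cw$ from them throughout $\Delta$. Factoring $F(u,\cdot)$ gives
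$$|F|_{u,v(u)}\le C|F(u,v(u))|\le C|G-F|_{u,v(u)}.$$
Thus $M_u(G-F)\ge c$ on $\Delta$, and $Q(G)\ge cw\lambda^2\kappa^2=c\Lambda\lambda^2\alpha$. Once $\Lambda$ is large in terms of $\varepsilon$, this contradicts (8). The $v$-projection is treated in the same way, and the claim follows.

The nonzero values of $\psi$ on $\{G=0\}$ therefore lie in at most $N$ intervals, each of length at most $2\lambda$. So there is an interval $[t_1,t_2]\subset(0,1)$ of length $\tau$ that contains none of these values. Put $\Omega=\{\psi>t_2\}\supset U_r$. The part of the real curve in $\Omega$ is compact, and $\psi<t_1$ on the rest of it.

**Step 4: no singular branches in $\Omega$.** Suppose that $\mathbf z\in\Omega$ is a singular point that is not isolated in the real curve. By (A2), choose $g$ with $g(\mathbf z)=y(\mathbf z)$ and with no finite poles of $\omega_g$ except over $\mathbf z$. Let $B\subset\Omega$ be a disc about $\mathbf z$ on which $yg>1/2$. Replace $G$ by $G+tg$ with $t\downarrow0$.

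Inside $B$, signs change only from wrong to right. Let $a(t)$ be the area on which they change. This set contains $B\cap\{-t/2<yG<0\}$. An arc of nonsingular real points ends at $\mathbf z$, and it has infinite $\mu$-measure because $\|\nabla G(\mathbf x)\|=O(\|\mathbf x-\mathbf z\|)$. The coarea formula and Fatou's lemma give $a(t)/t\to\infty$.

Outside $B$, signs change on a set of $\nu$-measure $O(t)$. To see this, rotate the coordinates so that $G$ remains admissible and a thin closed vertical strip about $\mathbf z$ contains no other real singular point. Outside the strip, use (5). In the strip minus $B$, the set $\{|G|\le t|g|\}$ is bounded and the curve is nonsingular, so the area is $O(t)$.

Since $Q$ is Lipschitz, $\psi>\tau$ on $B$ and $\varpi\le n$,
$$J(G+tg)-J(G)\le-(\tau-n\varepsilon)\,a(t)+O(t)<0$$
for small $t$. This contradicts minimality. Hence the real curve in $\Omega$ consists of ovals and finitely many isolated points.

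**Step 5: no ovals in $\Omega$.** Suppose that there are ovals in $\Omega$. Apply Lemma 10 to all of them, with their labels as signs. By (6), with $\chi=y\psi$, the first term of $J(G+tg)$ has right derivative
$$-\int\psi\,yg\,d\mu\le-t_2+t_1=-\tau .$$
Also by (6), $\nu\{FG<0\}$ increases by at most $2nt+o(t)$.

To control $Q$, note that for every $a\in\mathbb C$ and every one-variable polynomial $q$ of degree less than $p$,
$$\max_{|v'-v|\le w}|(v'-a)q(v')|\ge cw\max_{|v'-v|\le w}|q(v')|.$$
After scaling to $v=0$ and $w=1$, this is immediate for $|a|\ge2$ and follows by compactness for $|a|\le2$. Combined with (4), it gives $|g|_{u,v}\le CK_g(u)|G|_{u,v}/w$. Therefore
$$M_u(g)\le\frac{CK_g(u)}w\big(1+M_u(G-F)\big).$$
The first half of $Q$ thus increases by at most $Ct\int_DK_g\,dA$, and Lemma 10 bounds this integral by a constant. The second half is symmetric. So $Q(G+tg)\le Q(G)+C_1t$, where $C_1$ depends only on $p$ and $D$.

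Fix $\varepsilon<\tau/(2n+C_1)$. Then $J(G+tg)<J(G)$ for small $t$, again a contradiction.

**Step 6: conclusion.** The polynomial $G$ has only finitely many zeros in $U_r$, so it does not change sign on any disc $B(\mathbf x_i,r)$. A wrong sign on one disc would give $J(G)\ge\pi\gamma^2/4$. For large $\Lambda$ this is excluded by (8), since $\alpha\le\kappa^3/\Lambda$. Hence $\mathit{margin}(G)\ge r$. Finally, Step 1 and (8) give
$$\nu\{fG<0\}\le\nu\{fF<0\}+\nu\{FG<0\}\le C\Lambda\kappa^{-2}\alpha+C\alpha/\varepsilon .$$
Since $\varepsilon$ and $\Lambda$ are constants and $\kappa\le\gamma$, this proves Lemma 8 and completes the proof of Theorem 3. ∎

## Conclusions and future work

The link between Parzen Windows and maximal margins extends to polynomial boundaries in two different senses. The Bayes optimal polynomials always approach the set of maximal margin polynomials. Their margins converge to the maximum on all separable data exactly when the degree or the dimension is at most two. Thus the pairwise comparison of Tong and Koller does not imply convergence of the margin, even for cubic surfaces in $\mathbb R^3$.

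The failure is caused by misclassified sets of exponentially small volume, and averaging removes them. This remedy resembles randomized smoothing (Cohen, Rosenfeld, & Kolter 2019). Because it averages the polynomial and not its sign, the result stays in the restricted class.

Two questions remain open. We do not know which maximal margin polynomials are selected when there are several. We also do not know for which neural network architectures the convergence in Proposition 9 can be strengthened to convergence of the margin.
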